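\documentclass[submission]{eptcs}
\providecommand{\event}{}
\usepackage[T1]{fontenc}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Inc}{\mathrm{In}}
\newcommand{\Outg}{\mathrm{Out}}
\newcommand{\dev}{\mathrm{dev}}

\title{Entropic Growth of Binary Words}
\author{Claude}
\date{Autonomous unpublished manuscript}
\def\titlerunning{Entropic Growth of Binary Words}
\def\authorrunning{}

\begin{document}
\maketitle

\begin{abstract}
Turn the word $0^n$ into $1^n$ one letter at a time, in such a way that each intermediate word is exactly uniform among the words of its Hamming weight.
We show that this can be done with $\log_2\binom{n}{\lfloor n/2\rfloor}+O(1)$ random bits on average, that is, for the price of the middle word alone plus a constant.
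The algorithm runs in expected polynomial time, with a very large exponent.
With no bound on the running time, a constant overhead also suffices when the process stops at any given weight, and in every graded graph whose layers are edge-transitive.
\end{abstract}

\section{Introduction}

A uniform binary word of length $n$ with $k$ ones carries $\log_2\binom nk$ bits of entropy.
The partial Fisher-Yates shuffle, which places the ones successively, spends about $\log_2 k!$ further bits on the order in which they arrive.
Bodini and Durand~\cite{BD} treat this hidden permutation as waste, and convert it back into random bits.

The permutation does buy something, however. The shuffle passes through a uniform word of \emph{every} smaller weight, and these words are nested.
Such a sample can be enlarged without withdrawing any element. Moreover, the first time at which it acquires a given monotone property has the right law, since this law depends only on the laws of the individual words.
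This suggests a question: \emph{how much of the entropy of the hidden permutation is needed to keep all the intermediate words uniform?}

We call \emph{uniform growth} a random sequence $W_0,\dots,W_n$ of binary words of length $n$ such that $W_j$ is uniform among the words of weight $j$, and $W_{j+1}$ is obtained from $W_j$ by turning a $0$ into a $1$.
Nothing else is required of the joint law.
Our algorithms read fair independent bits, and all costs are expected costs.
Every bit read is counted, and none is given back at the end.
The middle word alone forces a cost of at least
\[
\HH=\log_2\binom{n}{\lfloor n/2\rfloor}=n-\tfrac12\log_2 n+O(1)
\]
bits~\cite{KY}.
Without the nesting constraint, $\HH+O(1)$ bits would be enough, by known bounds on minimum entropy couplings~\cite{Li}.

With this constraint, the methods that we know of lose at least a logarithmic term.
Min-wise independent permutations give uniform growths with about $1.44\,n$ bits in polynomial time~\cite{SI}, or with $n+\log_2 n+O(1)$ bits by linear programming~\cite{BCFM}.
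The latter argument can be applied directly to our constraints. It gives a uniform growth supported on at most $2^n$ sequences, hence the bound $\HH+\frac12\log_2 n+O(1)$, but no efficient algorithm.
Finally, the rank of each inserted $1$ can be recycled at once, as done by Zhang~\cite{Zhang} and by Bodini and Durand~\cite{BD2}, into a register such as that of Draper and Saad~\cite{DS}.
These works aim at the final word. Applied to our problem, their method places each new $1$ uniformly among the current zeros, and any such method needs $\HH+\log_2 n-1$ bits (Lemma~\ref{lem:fair}).

\subsection*{Our Contribution}

We prove that a uniform growth can be generated with $\HH+O(1)$ random bits in expected polynomial time (Theorem~\ref{thm:poly}).
This is optimal up to the additive constant.
In particular, once the middle word is known, the order of all $n$ insertions has only $O(1)$ bits of entropy left, against $\Theta(n\log n)$ for the shuffle.
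The degree of the polynomial is very large, and we make no claim of practicality.

The idea is to let the word serve as its own random source.
A hash of each half of the word designates a short block in the other half, and the next $1$ almost always goes into one of these two blocks.
This choice is biased, and each half exactly cancels the bias of the other.
Letting a sample choose its own modification is also the principle of deterministic thinning~\cite{AHS}, in a continuous setting where rounding is not an issue.

We also prove a more general statement, with no bound on the running time (Theorem~\ref{thm:sym}).
In a graded graph with edge-transitive layers, a uniform growth costs at most the entropy of the largest level plus an absolute constant, whatever the number of levels.
For instance, $W_0,\dots,W_k$ cost $\log_2\binom nk+O(1)$ bits for every $k\le n/2$.

Section~\ref{sec:existing} bounds from below the cost of two standard kinds of insertion.
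Section~\ref{sec:flow} gives our recycling algorithm and the general theorem.
Section~\ref{sec:poly} contains the polynomial-time construction.

\section{Existing Approaches}\label{sec:existing}

\subsection{Fair Insertions}

Call a uniform growth \emph{fair} if, conditionally on $W_j$ alone, the next $1$ is uniform among the zeros of $W_j$.
This amounts to exact min-wise independence of the insertion order~\cite{BCFM,KT}, and the next lemma is the counting argument of~\cite{BCFM}.

\begin{lemma}\label{lem:fair}
A fair uniform growth costs at least $\HH+\log_2 n-1$ random bits.
\end{lemma}

\begin{proof}
For $j=\lfloor n/2\rfloor$, the pair $(W_j,W_{j+1})$ is uniform on $\lceil n/2\rceil\binom nj$ possibilities.
\end{proof}

\subsection{Memoryless Insertions}

One may instead draw each insertion from a biased rule that looks only at the current word and at fresh bits.
This is far more expensive, so some randomness has to be carried from one step to the next.

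\begin{lemma}\label{lem:markov}
A uniform growth that is a Markov chain costs at least $\HH+\frac{3}{140}n-O(1)$ random bits.
\end{lemma}

\begin{proof}
By the Markov property, its entropy is
\[
\HH+\sum_{j<\lfloor n/2\rfloor}H(W_j\mid W_{j+1})+\sum_{j\ge\lfloor n/2\rfloor}H(W_{j+1}\mid W_j).
\]
Write $\|x\|$ for the distance from $x$ to $\mathbb Z$.
A probability vector $(p_i)$ has entropy at least $\sum_i\|p_i\|$. Indeed, its entropy is at least $1$ if $\max p_i\le1/2$, and at least $2(1-\max p_i)$ otherwise.

Suppose that $\rho=(n-j)/(j+1)$ lies in $[4/3,5/3]$.
For each word $v$ of weight $j$, the numbers $\mathbb P(W_j=v\mid W_{j+1}=u)$ add up over $u$ to $\rho$, so their distances to $\mathbb Z$ add up to at least $1/3$.
Hence $H(W_j\mid W_{j+1})\ge1/(3\rho)\ge1/5$.
There are $3n/56-O(1)$ such indices $j$, and the second sum is treated symmetrically.
\end{proof}

\section{Recycling Along a Flow}\label{sec:flow}

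\subsection{The Register Algorithm}

A \emph{graded graph} has finite levels $V_0,\dots,V_k$, where $V_0$ consists of a single root, and each of its edges goes from some $V_j$ to $V_{j+1}$.
The bipartite graph between these two levels is \emph{layer $j$}, and $N_j$ is its number of edges.
We put $B=\max_j|V_j|$.
A uniform growth is now a random path whose $j$-th vertex is uniform on $V_j$ for all $j$.

A \emph{uniform flow} is a function $f\ge0$ on the edges such that each $v\in V_j$ receives a total of $1/|V_j|$ (if $j>0$) and emits a total of $1/|V_j|$ (if $j<k$).
An \emph{expansion} of $f$ is a sequence $(G_i)_{i\ge0}$ of integer functions on the edges such that
\[
G_0=0,\qquad D_i:=G_i-2G_{i-1}\ge0,\qquad 2^{-i}G_i\longrightarrow f .
\]
Thus $f=\sum_{i\ge1}2^{-i}D_i$, where the digits $D_i(e)$ may exceed $1$.
Let $\Inc_i(v)$ and $\Outg_i(v)$ be the totals of $G_i$ on the edges entering and leaving $v$, with the convention $\Inc_i(\mathrm{root})=2^i$.
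The \emph{leak} of the expansion is
\[
L=\sup_{i\ge0}\ \sum_{v\notin V_k}\max\bigl(0,\ \Inc_i(v)-\Outg_i(v)\bigr).
\]

Attach the interval $[0,1/|V_j|)$ to each $v\in V_j$.
Cut it into half-open \emph{exit pieces} of length $2^{-i}D_i(e)$, one for each depth $i\ge1$ and each edge $e$ leaving $v$. The pieces are sorted by depth first, and then by a fixed order on the edges.
Cut the interval a second time, in the same way, into \emph{entry pieces} for the edges entering $v$.
Let $a(i,e)$ be the left end of the exit piece $(i,e)$ at the tail of $e$, and $b(i,e)$ that of the entry piece $(i,e)$ at its head.
Both are multiples of $2^{-i}$.

Algorithm~\ref{alg:grow} carries a register $U$ from exit pieces to entry pieces.
Like the samplers of Knuth and Yao~\cite{KY} and of Han and Hoshi~\cite{HanHoshi}, it reveals the bits of $U$ only when they are needed.

\begin{algorithm}[htbp]
\SetKwInOut{Input}{Input}
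\SetKwInOut{Output}{Output}
\DontPrintSemicolon
\caption{Grow$(G)$}\label{alg:grow}
\small
\Input{An expansion $(G_i)$ of a uniform flow}
\Output{A uniform growth}
\BlankLine
$v\leftarrow\mathrm{root}$, \ $U\leftarrow0$, \ $t\leftarrow0$\;
\textbf{Yield} $v$\;
\For{$j\leftarrow 1$ \KwTo $k$}{
  \While{$U\ge2^{-t}\,\Outg_t(v)$}{
    $t\leftarrow t+1$\;
    $U\leftarrow U+2^{-t}\cdot\textnormal{RandomBit}()$\;
  }
  Find the exit piece $(i,e)$ of $v$, with $i\le t$, that contains $U$\;
  $U\leftarrow U-a(i,e)+b(i,e)$ \tcp*{Recycle the choice of the edge}
  $v\leftarrow$ the head of $e$\;
  \textbf{Yield} $v$\;
}
\end{algorithm}

\begin{lemma}\label{lem:grow}
Algorithm~\ref{alg:grow} generates a uniform growth.
The number $T$ of bits that it reads satisfies $\mathbb P(T>i)\le L2^{-i}$ for all $i$, and $\mathbb E[T]\le\log_2L+2$.
\end{lemma}

\begin{proof}
\textbf{Correctness:}
Consider the ideal process that applies the same translations to a real register $U^*$, whose initial binary digits are the whole stream of random bits.
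Each step maps the disjoint union of the intervals of $V_j$ onto that of $V_{j+1}$, and preserves Lebesgue measure.
So after $j$ steps the pair $(v,U^*)$ is distributed according to Lebesgue measure, and $v$ is uniform on $V_j$.

By induction, the algorithm follows the ideal process: $U$ is $U^*$ truncated to $t$ digits, and the later digits of $U^*$ are the unread bits.
Indeed, the exit pieces of depth at most $t$ fill $[0,2^{-t}\Outg_t(v))$, and their endpoints and translations are multiples of $2^{-t}$.

\textbf{Bit Complexity:}
The number $T$ is the largest depth of a piece that is used.
If $T>i$, let $v$ be the first vertex that is left through a piece of depth greater than $i$.
At this vertex,
\[
2^{-i}\Outg_i(v)\le U^*<2^{-i}\Inc_i(v).
\]
Adding up the lengths of these intervals gives $\mathbb P(T>i)\le L2^{-i}$.
Since $L\ge1$, we get $\mathbb E[T]\le\sum_{i\ge0}\min(1,L2^{-i})\le\log_2L+2$.
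\end{proof}

Our task is therefore to find an expansion with leak $O(B)$.

\subsection{Growth of Symmetric Structures}

For a function $\mu$ on vertices or edges, $\mu(X)$ denotes its sum over $X$.
We write $\NN(X)$ for the set of neighbours of $X$, and $\partial A$ for the set of edges with exactly one end in $A$.
A function on the vertices of a bipartite graph is \emph{realizable} if it is the weighted degree for some nonnegative edge weights.
We use three known facts. For the first two, see~\cite{Schrijver}.

\begin{itemize}
\item \emph{Hall's condition.} A function $\mu\ge0$ with the same total on both levels is realizable if and only if $\mu(X)\le\mu(\NN(X))$ for every subset $X$ of one level. If $\mu$ is integral, the weights can be chosen integral.
\item \emph{Flow rounding.} A flow of integer value can be rounded up or down on each edge so as to give an integer flow of the same value.
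\item \emph{Thin trees} (Harvey and Olver~\cite[Thm.~4.11]{HO}, using~\cite{MSS}). There is an absolute constant $C_0$ with the following property. If every edge of a connected graph has effective resistance at most $R$, then the graph has a spanning tree $F$ with $|F\cap\partial A|\le C_0R\,|\partial A|$ for every vertex set $A$.
\end{itemize}

A layer is \emph{edge-transitive} if it has no isolated vertex and its level-preserving automorphisms act transitively on its edges.

\begin{theorem}\label{thm:sym}
There is an absolute constant $C$ such that, in every graded graph with edge-transitive layers, a uniform growth can be generated with at most $\log_2B+C$ random bits on average. No bound on the running time is claimed.
\end{theorem}

\begin{proof}
Let $M=\lceil4C_0\rceil B$.

\textbf{Claim:} There is a uniform flow $f$ whose nonzero values are all at least $1/M$.

\textit{Proof of claim:}
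We treat each layer separately.
By symmetry, the constant weight $1/N_j$ gives every vertex of layer $j$ its required total.
The effective resistances of the edges are all equal. By Foster's identity~\cite{Foster}, their sum is the number of vertices minus the number of components, so each is at most $2B/N_j$.
Let $F$ be the union of thin trees of the components.

Put weights $\tau(e)\in[1/M,2/M)$ on $F$, and $\tau=0$ elsewhere.
The remaining demand of a vertex is $\mu(v)=\sum_{e\ni v}(1/N_j-\tau(e))$.
Root each tree and choose $\tau$ from the leaves upwards, so that $M\mu(v)$ is an integer at every vertex other than the root of the tree.
It is then an integer at that root too, because $\mu$ has the same total on the two levels of a component.

By thinness, $\tau(\partial A)\le|\partial A|/N_j$ for every $A$.
Taking $A=\{v\}$ gives $\mu(v)\ge0$.
Taking $A=X\cup\NN(X)$ gives
\[
\mu(\NN(X))-\mu(X)=|\partial A|/N_j-\tau(\partial A)\ge0 .
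\]
So $\mu$ is realized by nonnegative multiples of $1/M$. Adding $\tau$ to these weights proves the claim.

\textbf{Bit Complexity:}
Let $x_i=\max(0,2^i-2M)$, and let $G_i$ be a rounding of the flow $x_if$.
If $x_{i-1}=0$ or $f(e)=0$, then $G_{i-1}(e)=0$ and $G_i(e)\ge0$.
Otherwise $x_i-2x_{i-1}=2M$, so
\[
G_i(e)-2G_{i-1}(e)>2Mf(e)-3\ge-1 .
\]
Hence $(G_i)$ is an expansion of $f$.
Only the root leaks, by $2^i-x_i\le2M$, and Lemma~\ref{lem:grow} gives $\mathbb E[T]\le\log_2M+3$.
\end{proof}

\begin{remark}
For binary words, permuting the positions is transitive on the edges of each layer.
Stopping at weight $k\le n/2$ therefore costs $\log_2\binom nk+O(1)$ bits, uniformly in $n$ and $k$.
Splitting a flow into few paths at each power of two, as in the last step of the proof, is a known technique in flow decomposition~\cite{Width}.
\end{remark}

\section{Entropic Growth in Polynomial Time}\label{sec:poly}

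The proof above solves flow problems of exponential size.
We now return to binary words, with $k=n$ and $B=\binom n{\lfloor n/2\rfloor}$, and build an expansion that can be evaluated locally.
All flow problems will live on blocks of $O(\log n)$ letters.

\subsection{Labelling Short Words}

Let $m$ be large and $m'\in\{m,m+1\}$.
Let $\Gamma(m',h)$ be the layer between the words of length $m'$ with weights $h$ and $h+1$, and let $d(v)$ be the degree of $v$ in it.
We give labels to most words, so that any small perturbation of $d$ that depends only on the labels, and keeps the two totals equal, is realizable.
The proof uses the classical link between linear codes and expanding Cayley graphs~\cite{AR}.

Put $q=\lfloor m/4\rfloor$ and $\ell=\lfloor q/50\rfloor$.
Fix $c_1,\dots,c_q\in\F_2^\ell$ such that every nonzero linear form equals $1$ on at least $0.4q$ of them.
They are the columns of a generator matrix of a binary code of length $q$, dimension $\ell$ and minimum distance at least $0.4q$.
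The greedy Gilbert-Varshamov construction finds such a code in time $2^{O(m)}$, since the words of weight less than $0.4q$ have density at most $e^{-q/50}<2^{-\ell}$.

Cut the first $4q$ letters of a word into $q$ quadruples, each made of two pairs.
A quadruple is \emph{free} if one of its pairs is $01$ or $10$. The first such pair is its \emph{switch}.
A word $v$ is \emph{labelled} if it has at least $0.7q$ free quadruples.
Its \emph{label} $\lambda(v)\in\F_2^\ell$ is then the sum of the $c_s$ over the free quadruples $s$ whose switch is $10$.

By Hoeffding's inequality, the unlabelled words have density at most $e^{-q/200}\le2^{-m/600}$ in $\{0,1\}^{m'}$.
Call $\Gamma(m',h)$ \emph{central} if $|h-m/2|\le\delta_0m$.
We fix the absolute constant $\delta_0>0$ so small that, for large $m$, a central layer has all its degrees in $[0.4m,0.6m]$, and at least $2^{m'-m/1500}$ words in each level.
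The unlabelled words then have density at most $2^{-m/1000}$ in each level of a central layer.

\begin{lemma}\label{lem:labels}
Let $\Lambda$ be the set of labelled words in one level of $\Gamma(m',h)$.
All labels occur equally often in $\Lambda$.
Moreover, for every $\varphi:\F_2^\ell\to[-1,1]$ with sum zero and every vertex set $A$,
\[
\Bigl|\sum_{v\in A\cap\Lambda}\varphi(\lambda(v))\Bigr|\le\frac{50}{m}\,|\partial A| .
\]
\end{lemma}

\begin{proof}
Reversing switches partitions $\Lambda$ into cubes $\F_2^J$, where $J$ is the set of free quadruples.
On such a cube, $\lambda$ is the linear map $z\mapsto\sum_{s\in J}z_sc_s$.
Since $|J|\ge0.7q$, every nonzero linear form equals $1$ on at least $0.1q$ of the $c_s$ with $s\in J$.
So the map is onto, which proves the first statement.

It also follows that the nontrivial Laplacian eigenvalues of the Cayley multigraph of $\F_2^\ell$ with generators $(c_s)_{s\in J}$ are at least $0.2q$.
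Every set $Z$ of at most half of its vertices is therefore left by at least $0.1q|Z|$ edges.
By the max-flow min-cut theorem, $\varphi$ is the divergence of a flow bounded by $10/q$ on each edge.
Lifting this flow through $\lambda$ shows that $\varphi\circ\lambda$ is the divergence of a flow on the cube, with the same bound.
The sum in the statement is thus at most $10/q\le50/m$ times the number of cube edges cut by $A$, in absolute value.

The two ends of a cube edge have a common neighbour in the other level, obtained by replacing the switch with $11$ or $00$.
These paths of length two are edge-disjoint, so $A$ cuts at most $|\partial A|$ cube edges.
\end{proof}

\begin{lemma}\label{lem:absorb}
There is an absolute constant $\varepsilon>0$ such that the following holds for large $m$.
Let $p$ be a function on the vertices of a central layer, with $|p|\le\varepsilon m$ and with the same total on both levels.
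Suppose that, on each level, $p$ is a function of the label outside an exceptional set that contains the unlabelled words and has density at most $\eta=2^{-m/2000}$.
Then $d+p$ is realizable.
\end{lemma}

\begin{proof}
We take $\varepsilon\le0.4$, so that $d+p\ge0$.
It suffices to check Hall's condition for the sets of density at most $1/2$ in either level.
Indeed, if $X$ has larger density, then so has $\NN(X)$. Its complement $Y$ has no neighbour in $X$, and the condition for $Y$ implies the condition for $X$.

So let $X$ have density $\alpha\in(0,1/2]$ in a level $V$, let $V'$ be the other level, and put $A=X\cup\NN(X)$.
Since $d(\NN(X))-d(X)=|\partial A|$, it is enough to show that
\begin{equation}\label{eq:goal}
|p(\NN(X))-p(X)|=O(\varepsilon)\,|\partial A|
\end{equation}
with an absolute implied constant.

\textbf{Claim:} Both $m\min(|X|,\eta|V|)$ and $m\min(|\NN(X)|,\eta|V'|)$ are $O(|\partial A|)$.

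\textit{Proof of claim:}
The claim does not involve labels, so by exchanging $0$ and $1$ we may assume that $V$ is the upper level, of weight $b$.
Write $|X|=\binom xb$ with $x\in[b,m']$ real.
The Kruskal-Katona theorem, in the form of Lov\'asz~\cite[Problem~13.31]{Lovasz}, states that $|\NN(X)|\ge\binom x{b-1}$.
Hence
\[
|\partial A|=(m'-b+1)|\NN(X)|-b|X|\ \ge\ b|X|\,\frac{m'-x}{x-b+1}\ \ge\ \tfrac23\,|X|\,(m'-x).
\]
If $m'-x\le m/5$, the inequality $1-u\ge4^{-u}$ on $[0,1/2]$ gives
\[
\alpha=\prod_{t=0}^{b-1}\Bigl(1-\frac{m'-x}{m'-t}\Bigr)\ge2^{-3(m'-x)} .
\]
Otherwise $\log_2(1/\alpha)\le m+1\le6(m'-x)$.
In both cases $|\partial A|\ge\frac19|V|\,\alpha\log_2(1/\alpha)$.

Now $\alpha\log_2(1/\alpha)\ge\min(\alpha,\eta)\,m/2000$. This is immediate for $\alpha\le\eta$, and follows from concavity on $[\eta,1/2]$.
This proves the first bound.
The second follows from the first, since $|V'|\le1.5|V|$ and $|\NN(X)|\le1.5|X|+2.5|\partial A|/m$. The claim is proved.

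\textbf{Decomposition of $p$:}
On each level, write $p=p_0\circ\lambda$ outside the exceptional set, with $|p_0|\le\varepsilon m$. Let $\bar p_0$ be the mean of $p_0$ on $\F_2^\ell$.
We split $p=p_1+p_2+p_3$ as follows.
\begin{itemize}
\item The function $p_1$ equals $p_0\circ\lambda-\bar p_0$ on labelled words and $0$ elsewhere. By Lemma~\ref{lem:labels}, it has sum zero on each level, and $|p_1(X)|$ and $|p_1(\NN(X))|$ are at most $100\varepsilon|\partial A|$.
\item The function $p_2$ is, on each level, the mean of $p$. The totals being equal, $p_2=\kappa d$ for a single constant $\kappa$, with $|\kappa|\le2.5\varepsilon$. So $p_2(\NN(X))-p_2(X)=\kappa|\partial A|$.
\item The remainder $p_3$ is $p-p_1-\bar p_0$ minus its mean on the level. The function $p-p_1-\bar p_0$ is bounded by $2\varepsilon m$ and vanishes outside the exceptional set. So $|p_3(X)|\le4\varepsilon m\min(|X|,\eta|V|)$, and likewise for $\NN(X)$. By the claim, both are $O(\varepsilon)|\partial A|$.
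\end{itemize}
Adding the three contributions gives \eqref{eq:goal}.
\end{proof}

\subsection{Letting the Word Choose the Block}

Fix a rational $\delta>0$ with $\delta\le\min(\varepsilon/24,\delta_0/3)$, and then a sufficiently large integer $C_1$.
We assume that $n$ is large.
Let $r$ be the power of two with $C_1\log_2n\le n/(2r)<2C_1\log_2n$, and let $m=\lfloor n/(2r)\rfloor$.
Cut the $n$ positions into $2r$ blocks of length $m$ or $m+1$.
The first $r$ blocks form the left \emph{half} and the others the right half. In each half, the blocks are indexed by $\F_2^{\log_2r}$.

We split each label into an \emph{address} of $\log_2r$ bits and a \emph{phase} of $\ell'=\ell-\log_2r$ bits. As $C_1$ is large, $\ell'\ge m/1000$.
If all the blocks of a half are labelled, the address of this half is the sum of their addresses. Otherwise the half has no address.

A \emph{cell} of layer $j$ consists of the edges that insert a $1$ in a given block, the letters outside this block being fixed.
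The cells partition the edges. Each is a copy of some $\Gamma(m',h)$, and so has $n^{O(1)}$ vertices.
We write $d_\Gamma(v)$ for the degree of $v$ in the cell $\Gamma$, and we say that $\Gamma$ belongs to the half that contains its block.
Inside a cell, the label of a vertex means the label of that block.

Let $\dev(v)$ be the largest distance between $m/2$ and the weight of a block of $v$, and let
\[
\psi(v)=\min\Bigl(1,\ \max\Bigl(0,\ 2-\frac{\dev(v)}{\delta m}\Bigr)\Bigr).
\]
This cutoff switches the construction off on atypical words.
Let $\psi(\Gamma)$ be its value on the lower level of $\Gamma$, where it is constant.
For a cell $\Gamma$ whose block has index $s$, put
\[
\chi(\Gamma)=\begin{cases}
r-1&\text{if the other half has address } s,\\
-1&\text{if it has another address},\\
0&\text{if it has no address},
\end{cases}
\qquad w(\Gamma)=1+\psi(\Gamma)\chi(\Gamma)\ge0 .
\]

The shuffle puts the flow $1/N_j$ on every edge of layer $j$.
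Multiplying it by $w(\Gamma)$ concentrates the flow of a typical word on two cells, but changes the totals at the vertices.
For a vertex $v$ of the layer and a half $S$, define
\[
g_S(v)=\sum_\Gamma\psi(\Gamma)\chi(\Gamma)d_\Gamma(v),\qquad w_S(v)=\sum_\Gamma w(\Gamma),
\]
where $\Gamma$ runs over the cells of the layer that contain $v$ and belong to $S$.
We charge the excess $g_S(v)$ of each half to the opposite half $\bar S$.
That is, for a cell $\Gamma$ belonging to $S$, we set
\[
p_\Gamma(v)=-\frac{g_{\bar S}(v)}{w_S(v)},\qquad
\mu_\Gamma(v)=\frac{w(\Gamma)}{N_j}\bigl(d_\Gamma(v)+p_\Gamma(v)\bigr),
\]
with $p_\Gamma(v)=0$ whenever $g_{\bar S}(v)=0$.

\begin{lemma}\label{lem:exact}
The functions $p_\Gamma$ are well defined, and the following hold.
\begin{enumerate}
\item We have $|p_\Gamma|\le\varepsilon m/2$. On each level of $\Gamma$, the function $p_\Gamma$ has sum zero, vanishes on the unlabelled vertices, and otherwise depends only on the address part of the label.
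\item Each $\mu_\Gamma$ is realizable in $\Gamma$, and any choice of realizations forms a uniform flow.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\dev(v)>2\delta m+1$, then $\psi(\Gamma)=0$ for all cells containing $v$, and both excesses vanish.
Otherwise $v$ lies in $r$ cells of each half, and over these cells $\sum\chi(\Gamma)=0$ and $\sum|\chi(\Gamma)|\le2r$.
Each of them satisfies $|\psi(\Gamma)-\psi(v)|\le1/(\delta m)$ and $|d_\Gamma(v)-m/2|\le2\delta m+2$, whence $|\psi(\Gamma)d_\Gamma(v)-\psi(v)m/2|\le3\delta m$.
It follows that
\[
|g_S(v)|\le6\delta rm,\qquad w_S(v)\ge r-\frac{2r}{\delta m}\ge\frac r2 .
\]
So $p_\Gamma$ is well defined, and $|p_\Gamma|\le12\delta m\le\varepsilon m/2$.

Let $v$ range over one level of a cell $\Gamma$ belonging to $S$.
The weights of all blocks are then constant, and so are the letters of $\bar S$.
Hence $w_S(v)$ is constant, and only the factors $\chi$ vary in $g_{\bar S}(v)$.
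These factors vanish if $S$ has no address, and are otherwise functions of that address with mean zero.
The first item now follows from the equidistribution in Lemma~\ref{lem:labels}.

If $p_\Gamma$ is identically zero, constant weights realize $\mu_\Gamma$.
If not, some vertex of $\Gamma$ has $\dev(v)\le2\delta m+1$, so $\Gamma$ is central and Lemma~\ref{lem:absorb} applies.
Finally, let $|v|$ be the weight of $v$. In the sum over the cells of the layer that contain $v$, each excess is added once and subtracted once, so that
\begin{equation}\label{eq:total}
\sum_{\Gamma\ni v}\mu_\Gamma(v)=\frac1{N_j}\sum_{\Gamma\ni v}d_\Gamma(v)=\binom n{|v|}^{-1}.
\end{equation}
This is the condition that defines a uniform flow.
\end{proof}

\subsection{An Expansion with Small Leak}

It remains to choose the realizations together with their digits.
Rounding separately in each layer could leak one unit at each of the $2^n$ words, which is too much by a factor of order $\sqrt n$.
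The phases will make the two layers around a word round in the same way.

Fix an integer $\gamma\ge36/\varepsilon$, define $i_0$ by $\gamma B\le2^{i_0}<2\gamma B$, and let $x_i=\max(0,2^i-2^{i_0})$.
Let $\theta(v)\in[0,1)$ be the sum in $\F_2^{\ell'}$ of the phases of all labelled blocks of $v$, read as a binary fraction.
Call a cell \emph{active} if $\psi(\Gamma)=1$ and $\chi(\Gamma)=r-1$.
Active cells are central, and a word lies in at most two active cells of each layer.

Algorithm~\ref{alg:digits} defines $G_i$ on each cell.
All realizations are computed by a fixed deterministic polynomial-time maximum flow algorithm, so the result depends only on the cell and on $i$.

\begin{algorithm}[htbp]
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\DontPrintSemicolon
\caption{CellExpansion$(\Gamma,i)$}\label{alg:digits}
\small
\Input{A cell $\Gamma$ and a depth $i\ge0$}
\Output{The function $G_i$ on the edges of $\Gamma$}
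\BlankLine
\If{$\Gamma$ is not active}{
  $f_\Gamma\leftarrow$ a realization of $\mu_\Gamma$\;
  \Return{$\lfloor x_if_\Gamma\rfloor$}\;
}
$G\leftarrow0$, \ $Y_{i_0}\leftarrow0$\;
\For{$t\leftarrow i_0+1$ \KwTo $i$}{
  \tcp{1. Round the degrees with the phase}
  \ForEach{vertex $v$ of $\Gamma$}{
    $y\leftarrow x_t\,\mu_\Gamma(v)$, \ $z\leftarrow x_t/\binom n{|v|}$\;
    \eIf{$\Gamma$ belongs to the left half}{
      $Y_t(v)\leftarrow\lfloor y+\theta(v)\rfloor$\;
    }{
      $Y_t(v)\leftarrow\lfloor z+\theta(v)\rfloor-\lfloor z-y+\theta(v)\rfloor$\;
    }
  }
  \tcp{2. Balance the two levels}
  $\Delta\leftarrow$ the absolute difference between the totals of $Y_t$ on the two levels\;
  Subtract $1$ from $Y_t$ at the first $\Delta$ vertices of the level with the larger total\;
  \tcp{3. Append a digit}
  $G\leftarrow2G+{}$an integer realization of $Y_t-2Y_{t-1}$\;
}
\Return{$G$}\;
\end{algorithm}

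\begin{theorem}\label{thm:poly}
A uniform growth $W_0,\dots,W_n$ of binary words of length $n$ can be generated in expected time polynomial in $n$, with $\log_2\binom n{\lfloor n/2\rfloor}+O(1)$ random bits on average.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:sym} covers the finitely many small values of $n$.
For large $n$, we run Algorithm~\ref{alg:grow} and evaluate $G_i$ on demand with Algorithm~\ref{alg:digits}.

\textbf{Correctness:}
Let $\Gamma$ be an active cell of layer $j$, with $|\Gamma|$ vertices.
After step~1, $|Y_t(v)-x_t\mu_\Gamma(v)|<1$ for all $v$.
On the labelled vertices of a level, $\mu_\Gamma$ depends only on the address. Given the address, $\theta$ is uniform on the multiples of $2^{-\ell'}$ in $[0,1)$, by Lemma~\ref{lem:labels}.
For such a $\theta$ and any real $u$, the mean of $\lfloor u+\theta\rfloor$ lies in $(u-2^{-\ell'},u]$.
So the mean of $Y_t-x_t\mu_\Gamma$ over these vertices is at most $2^{-\ell'}$ in absolute value.
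The unlabelled vertices have density at most $2^{-m/1000}$, and $\mu_\Gamma$ has the same total on both levels. Therefore
\begin{equation}\label{eq:delta}
\Delta\le2\cdot2^{-m/1000}\,|\Gamma| .
\end{equation}
In particular step~2 is possible. After it, $Y_t$ has equal totals and $|Y_t-x_t\mu_\Gamma|<2$.

For $t>i_0$ we have $x_t-2x_{t-1}=2^{i_0}$. Since $w(\Gamma)=r$, this gives
\[
Y_t-2Y_{t-1}=\sigma\,(d_\Gamma+p_\Gamma+p'),\qquad\text{where } \sigma=\frac{2^{i_0}r}{N_j}\text{ and } |p'|<\frac6\sigma .
\]
From $N_j\le nB$ and $n\le3rm$ we get $\sigma\ge\gamma/(3m)$, so $|p'|\le\varepsilon m/2$.
On each level, $p_\Gamma+p'$ is a function of the label, except at the unlabelled vertices and at those decremented at depth $t$ or $t-1$.
By \eqref{eq:delta}, these exceptions have density at most $11\cdot2^{-m/1000}\le\eta$.
Lemma~\ref{lem:absorb} shows that $Y_t-2Y_{t-1}$ is realizable. It is integral, so step~3 succeeds.

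Thus $G_i\ge2G_{i-1}$ on an active cell, and $G_i$ has weighted degrees $Y_i$ for $i\ge i_0$.
The sequence $2^{-i}G_i$ is nondecreasing and bounded, and its limit realizes $\mu_\Gamma$.
On any other cell, $G_i\ge2G_{i-1}$ because $x_i\ge2x_{i-1}$, and $2^{-i}G_i\to f_\Gamma$.
By Lemma~\ref{lem:exact}, $(G_i)$ is an expansion of a uniform flow, and Lemma~\ref{lem:grow} shows that the output is a uniform growth.

\textbf{Bit Complexity:}
Call a word $v$ \emph{regular} if all its blocks are labelled and $\dev(v)\le\delta m-1$.
By Hoeffding's inequality, the irregular words have density at most $2r\,(2e^{-\delta^2m}+2^{-m/600})$ in $\{0,1\}^n$.
We choose $C_1$ so large that this quantity and $2^{-m/1000}$ are both at most $n^{-2}$.
For $i\le i_0$ we have $G_i=0$, and only the root leaks, by $2^i\le2^{i_0}$.
Now fix $i>i_0$, and write $z=x_i/\binom n{|v|}$ for a word $v$.

In each of its two layers, a regular word lies in one active cell of each half. Its other cells have $w=0$ and carry nothing.
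By \eqref{eq:total}, the values $y_{\rm left}$ and $y_{\rm right}$ taken by $y$ in the two active cells add up to $z$.
After step~1, the two rounded degrees therefore add up to
\[
\lfloor y_{\rm left}+\theta(v)\rfloor+\lfloor z+\theta(v)\rfloor-\lfloor z-y_{\rm right}+\theta(v)\rfloor=\lfloor z+\theta(v)\rfloor .
\]
This number is the same for the incoming and the outgoing layer.
So regular words leak only through the decrements of step~2.
A word lies in at most four active cells, so \eqref{eq:delta} bounds the number of decrements by $8\cdot2^n/n^2$.

At an irregular word other than $0^n$ and $1^n$, both $\Inc_i(v)$ and $\Outg_i(v)$ are within $n+4$ of $z$.
Indeed, each active cell contributes an error less than $2$, and each remaining edge an error less than $1$.
These words leak $O(2^n/n)$ in total.
The root leaks at most $2^i-x_i+n=2^{i_0}+n$.

Since $B=\Theta(2^n/\sqrt n)$, we obtain
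\[
L\le2^{i_0}+O(2^n/n)\le3\gamma B .
\]
Lemma~\ref{lem:grow} gives $\mathbb E[T]\le\HH+\log_2(3\gamma)+2$.

\textbf{Time Complexity:}
The vectors $c_s$ are found in time $2^{O(m)}=n^{O(1)}$.
A call to Algorithm~\ref{alg:digits} solves at most $i+1$ flow problems. Each has $n^{O(1)}$ vertices and rational data of bit length polynomial in $n+i$.
A step of Algorithm~\ref{alg:grow} needs $G_i(e)$ only for $i\le T$, and only for the $O(n)$ edges at the current word and at the next one.
The running time is thus polynomial in $n+T$.
Its expectation is polynomial in $n$, because $\mathbb P(T>i)\le3\gamma\,2^{n-i}$.
\end{proof}

\section{Conclusion}

Keeping every intermediate word uniform requires only a bounded part of the entropy of the hidden permutation: $n+1$ nested uniform words cost as much as the middle one, plus $O(1)$ bits.
By Lemmas~\ref{lem:fair} and~\ref{lem:markov}, an algorithm that achieves this must bias its insertions, and must also keep a state beyond the current word.

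Our polynomial-time algorithm concerns the complete growth, and its exponent comes from solving flow problems on whole cells.
We do not know whether near-linear time is possible.
For a growth stopped at a sparse weight $k\sim n^\beta$, Theorem~\ref{thm:sym} gives the optimal number of bits up to a constant, but we have not given an efficient algorithm.
The best additive constant is also unknown.

\end{document}
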